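\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{babel,mathtools,amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bb}{\mathbf{b}}
\allowdisplaybreaks

\begin{document}
\title{The Exact Order of the Beta-Binomial Error\\ for Normal Ranks with One Outlier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rank one $\mathcal N(0,1)$ variable among $n$ independent $\mathcal N(\delta,\rho^2)$ variables. \citet{L24} approximates this rank by a moment-matched beta-binomial law, states that the error vanishes in four parameter limits with $n$ fixed, and asks for non-asymptotic bounds. We determine the total variation error up to absolute constant factors, simultaneously for all $\rho>0$, all $\delta\in\mathbb R$, and all $n\ge10$. The same formula governs the joint law of all $n+1$ ranks. It gives sharp rates in the four limits and tells exactly when the approximation survives a growing sample size. For instance, the worst error over $\delta$ tends to zero if and only if $\min\{\rho\log n,\sqrt{\log n}/\rho\}\to0$, and the worst error over $n$ has order $\min\{1,|\delta|/\rho^2+|\rho-1|/\rho^3\}$.
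\end{abstract}

\section{Introduction}\label{sec:intro}

A ranking keeps the order of some scores and discards their values. In the model of \citet{T27} the scores are normal, and simple formulas for rank probabilities disappear as soon as one score has its own mean or variance. \citet{L24} proposed a beta-binomial substitute for this one-outlier case. We determine how large the error of that substitute is.

After an affine change of scale, the independent scores are $X_0\sim\mathcal N(0,1)$ and $X_1,\dots,X_n\sim\mathcal N(\delta,\rho^2)$. Negating all scores reverses the ranks and changes the sign of $\delta$, so \emph{we take $\delta\ge0$ throughout}. Write $\Phi$ and $\phi$ for the standard normal distribution function and density. The rank of $X_0$ is $R_0=1+K$, where
\[
(K\mid Z)\sim\mathrm{Binomial}(n,Z),\qquad Z\coloneqq\Phi\bigl((X_0-\delta)/\rho\bigr).
\]
The density of $Z$ is
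\begin{equation}\label{eq:f}
f(z)=\rho\exp\bigl\{-\tfrac12\bigl[(\rho^2-1)y^2+2\rho\delta y+\delta^2\bigr]\bigr\},\qquad y=\Phi^{-1}(z).
\end{equation}
Let $B\sim\mathrm{Beta}(a,b)$, with density $g$, have the same mean and variance as $Z$. The substitute for $R_0$ is $R_0'=1+K'$, where $(K'\mid B)\sim\mathrm{Binomial}(n,B)$. Its error is
\[
D_n\coloneqq d_{\mathrm{TV}}(R_0,R_0')=\frac12\sum_{k=0}^n\bigl|\Pr(K=k)-\Pr(K'=k)\bigr|.
\]

Theorem 3.1 of \citet{L24} says that, for fixed $n$, each summand tends to zero in four limits: $\rho\to0$; $\rho\to\infty$; $\delta\to\infty$; and $\rho,\delta\to\infty$ with $\delta/\rho$ fixed. It gives no rate, and Section 5 of that paper poses the problem of finding non-asymptotic bounds. Our Theorem \ref{thm:main} gives matching upper and lower bounds with all three parameters free. Two kinds of behavior appear.
\begin{itemize}
\item Concentrated mixing: When $Z$ varies little relative to its mean, the error comes from mismatched skewness and kurtosis. Binomial noise damps these by the third and fourth powers of one explicit factor.
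\item Dispersed mixing: Otherwise, and away from the i.i.d.\ point, the approximation is accurate only if the outlier is almost always first or last. The error is then comparable to the smaller of two elementary bounds.
\end{itemize}

\subsection{Earlier Work on Normal Ranks and Binomial Mixtures}

The variable $K$ is also the number of defaults in the homogeneous one-factor Gaussian credit model, where the law of $Z$ is named after \citet{V02}. Probit-normal and beta mixtures are both standard in that field; see \citet{FM03} for a comparison. The extreme probabilities $\Pr(K=0)$ and $\Pr(K=n)$ are equicorrelated orthant probabilities. \citet{PSZ20} bound them up to logarithmic factors when $\delta=0$. \citet{P26} uses them, together with a sign-change argument, to order two probit-normal mixtures stochastically. \citet{D25} gives upper bounds for distances between Poisson mixtures whose mixing laws are infinitely divisible and share moments. These results do not give the order of $D_n$, and we know of no earlier rate for it.

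Our result has the same form as the two-sided bounds of \citet{BH84} and \citet{E91} for Poisson and binomial approximation of independent indicators. We borrow three tools: the differentiation formula of \citet{P54}, the Krawtchouk expansion of binomial laws as used by \citet{R00}, and the classical link between sign changes and matching moments \citep{KS66}.

\subsection{Outline}

Section \ref{sec:mix} compares $Z$ with $B$. Section \ref{sec:ranks} states the main theorem, Section \ref{sec:app} applies it, and Section \ref{sec:disc} records what remains open. The Appendices contain the proofs.

We write $x\lesssim y$ for $x\le Cy$ with an absolute constant $C$, and $x\asymp y$ when $x\lesssim y\lesssim x$. In statements about a sequence of parameters, these relations need only hold eventually, and $C$ may depend on the sequence.

\section{The Two Mixing Distributions}\label{sec:mix}

The following notation is used throughout:
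\[
h\coloneqq\frac{\delta}{\sqrt{1+\rho^2}},\qquad p\coloneqq\Phi(-h)\le\frac12,\qquad\tau\coloneqq\frac{1+h}{\rho},
\]
\[
m_j\coloneqq\E Z^j,\qquad v\coloneqq\mathrm{Var}(Z),\qquad u\coloneqq\E[Z(1-Z)],\qquad s\coloneqq a+b.
\]
Here $m_1=\Pr(X_1\le X_0)=p$. Moment matching gives $s=u/v$, $a=ps$, and $b=(1-p)s$.

\subsection{Sign Changes}

By (\ref{eq:f}), $\log(f/g)$ is a function of $y=\Phi^{-1}(z)$ of the form
\begin{equation}\label{eq:ell}
\ell(y)=c_0+c_1y+c_2y^2+c_3\log\Phi(y)+c_4\log\Phi(-y).
\end{equation}

\begin{prop}\label{prop:zeros}
If the $c_i$ are not all zero, then $\ell$ has at most eight real zeros. Consequently, if $w\in L^1(0,1)$ has the same sign as $\ell\circ\Phi^{-1}$, then $\int_0^1Pw>0$ for some polynomial $P$ of degree at most eight.
\end{prop}

In particular, $Z$ and $B$ share their first eight moments only when $(\rho,\delta)=(1,0)$.

\subsection{The Concentrated Regime}

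Put $\gamma\coloneqq h/\rho$, $\eta\coloneqq\gamma+\rho^{-2}$, and
$\Delta_j\coloneqq v^{-j/2}\{\E(Z-p)^j-\E(B-p)^j\}$.

\begin{thm}\label{thm:conc}
Along any sequence with $\tau\to0$, we have $\sqrt v\asymp p\tau$ and
\begin{gather}
\Delta_3\asymp\gamma,\label{eq:skew}\\
\int_0^1\Bigl(1+\frac{|z-p|}{\sqrt v}\Bigr)^5|f(z)-g(z)|\,dz\lesssim\eta\lesssim|\Delta_3|+|\Delta_4|.\label{eq:weighted}
\end{gather}
\end{thm}

The mean $p$ is allowed to tend to zero here.

\subsection{The Dispersed Regimes}

Put $N\coloneqq s+4$. Let $Z_j$ have density $z^jf(z)/m_j$, and define $B_j$ from $g$ in the same way.

\begin{prop}\label{prop:disp}
Consider a sequence of parameters.
\begin{enumerate}
\item[(a)] If $\tau\to\infty$ and $\rho(1+h)\to\infty$, then $a\to0$, $N\to\infty$, $NZ_2\to\infty$ in probability, and $\Pr(\frac12\le NZ\le1)=o(a)$.
\item[(b)] If $\rho\to0$ and $\rho\delta\to c<\infty$, then $a\to0$ and $N$ is bounded. Moreover, $z(1-z)f(z)/u$ converges in $L^1(0,1)$ to the probability density proportional to $z(1-z)e^{y^2/2-cy}$, where $y=\Phi^{-1}(z)$.
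\end{enumerate}
\end{prop}

Appendix \ref{app:mix} proves the three results of this section.

\section{The Error in the Rank Distributions}\label{sec:ranks}

\subsection{The Rank of the Outlier}

Since two moments match, $D_1=D_2=0$. From now on $n\ge3$. Define
\[
U\coloneqq\Pr(0<K<n),\quad U'\coloneqq\Pr(0<K'<n),\quad V\coloneqq\E\bigl[(nZ)^2\min\{1,nZ\}\bigr].
\]
We start with a bound whose constants are explicit.

\begin{prop}\label{prop:basic}
For fixed $(\rho,\delta)$, $D_n$ is nondecreasing in $n$ and converges to $d_{\mathrm{TV}}(Z,B)$. For all parameters,
\begin{equation}\label{eq:basic}
D_n\le\min\{U+U',\,8V\}.
\end{equation}
\end{prop}

Now put $\omega\coloneqq\min\{1,\ \tau np,\ \tau\sqrt{np}\}$ and
\begin{equation}\label{eq:Psi}
\Psi_n(\rho,\delta)\coloneqq
\begin{cases}
\dfrac{\delta}{\rho^2}\,\omega^3+\dfrac{\rho-1}{\rho^3}\,\omega^4,&\tau\le1,\\[3mm]
\min\{1,|\rho-1|+\delta\}\,\min\{U+U',V\},&\tau>1.
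\end{cases}
\end{equation}

\begin{thm}\label{thm:main}
There are absolute constants $0<c<C<\infty$ such that, for all $\rho>0$, $\delta\ge0$, and $n\ge10$,
\[
c\,\Psi_n(\rho,\delta)\le D_n\le C\,\Psi_n(\rho,\delta).
\]
The upper bound holds for all $n\ge3$.
\end{thm}

The three quantities in the second line of (\ref{eq:Psi}) have closed forms, up to absolute factors. Let $t\coloneqq\Phi^{-1}(1-1/n)$ and, for $j=1,2,3$,
\[
\rho_j\coloneqq\sqrt{\rho^2+j},\qquad y_j\coloneqq\frac{\rho\delta}{\rho_j^2},\qquad M_j\coloneqq\frac{n^j\rho}{\rho_j}\exp\Bigl(-\frac{j\delta^2}{2\rho_j^2}\Bigr).
\]

\begin{prop}\label{prop:closed}
For all parameters,
\begin{align}
U&\asymp\Phi(\rho t-\delta)-\Phi(-\rho t-\delta)+\frac{M_1\Phi(\rho_1(y_1-t))}{1+\max\{y_1,t\}},\label{eq:U}\\
U'&\asymp\min\Bigl\{1,\ a\log\Bigl(1+\frac n{1+s}\Bigr)\Bigr\},\label{eq:Up}\\
V&\asymp n^2\Phi(-\delta)+\frac{M_2\Phi(\rho_2(t-y_2))}{(1+\min\{y_2,t\})^2}+\frac{M_3\Phi(\rho_3(y_3-t))}{(1+\max\{y_3,t\})^3}.\label{eq:V}
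\end{align}
\end{prop}

Appendix \ref{app:basic} proves the two propositions, and Appendix \ref{app:main} proves the theorem. For the individual probabilities considered by \citet{L24}, note that
\[
\frac{2D_n}{n+1}\le\max_k\bigl|\Pr(R_0=k)-\Pr(R_0'=k)\bigr|\le D_n.
\]
Thus $C\Psi_n$ bounds every pointwise error. For each fixed $n\ge10$, $\Psi_n$ is also the exact order of the largest one.

\subsection{The Joint Distribution of the Ranks}

Let $R_i$ be the rank of $X_i$. Given $R_0$, exchangeability makes $(R_1,\dots,R_n)$ a uniform arrangement of the unused ranks. The joint approximation of \citet{L24} extends $R_0'$ by the same rule. The conditional laws agree, so for any $1\le i_1<\dots<i_m\le n$,
\[
d_{\mathrm{TV}}\bigl((R_0,R_{i_1},\dots,R_{i_m}),(R_0',R_{i_1}',\dots,R_{i_m}')\bigr)=D_n.
\]
Also, $\Pr(R_1=k)=\{1-\Pr(R_0=k)\}/n$ gives $d_{\mathrm{TV}}(R_1,R_1')=D_n/n$. Theorem \ref{thm:main} therefore determines the order of these errors too, including that of the full ranking.

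\section{Applications}\label{sec:app}

Throughout this section $n\ge10$. Appendix \ref{app:app} contains the proofs.

\subsection{Rates in the Four Limits}

\begin{cor}\label{cor:rates}
The constants below may depend on the quantities held fixed. Parts (i)--(iii) hold uniformly in $n$.
\begin{enumerate}
\item[(i)] If $\delta$ is fixed and $\rho\to0$, then $D_n\asymp\min\{1,\rho\log n\}$.
\item[(ii)] If $\delta>0$ is fixed and $\rho\to\infty$, then $D_n\asymp\rho^{-2}\min\{1,n/\rho^2\}^{3/2}$. For $\delta=0$, the exponent $3/2$ becomes $2$.
\item[(iii)] If $\delta/\rho>0$ is fixed and $\rho\to\infty$, then $D_n\asymp\rho^{-1}\min\{1,n/\rho^2\}^{3/2}$.
\item[(iv)] If $\rho$ is fixed, $\delta\to\infty$, and $n$ varies arbitrarily, then $D_n\to0$ if and only if $\delta-\rho\sqrt{2\log n}\to\infty$. If $n$ is also fixed, then
\[
D_n\asymp\delta^{-3}\exp\Bigl(-\frac{3\delta^2}{2(\rho^2+3)}\Bigr).
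\]
\end{enumerate}
\end{cor}

For fixed $n$, the rates in (i)--(iii) are $\rho$, $\rho^{-5}$ (or $\rho^{-6}$ when $\delta=0$), and $\rho^{-4}$. Since $D_n$ is monotone in $n$, the corollary contains Theorem 3.1 of \citet{L24} for every $n$.

\subsection{The Worst Mean Shift and the Worst Sample Size}

\begin{cor}\label{cor:worst}
With absolute constants,
\begin{align}
\sup_\delta D_n&\asymp\min\Bigl\{1,\ \rho\log n,\ \frac{\sqrt{\log(e+n/\rho^2)}}{\rho},\ \frac{n^{3/2}}{\rho^4}\Bigr\},\label{eq:supd}\\
\sup_nD_n=d_{\mathrm{TV}}(Z,B)&\asymp\min\Bigl\{1,\ \frac\delta{\rho^2}+\frac{|\rho-1|}{\rho^3}\Bigr\}.\label{eq:supn}
\end{align}
In particular, $\sup_\delta D_n\to0$ if and only if $\min\{\rho\log n,\sqrt{\log n}/\rho\}\to0$.
\end{cor}

The proof in Appendix C of \citet{L24} passes through the claim that $\int|f-g|\to0$ in all four limits. By (\ref{eq:supn}), this claim fails when $\rho\to0$, and when $\delta\to\infty$ with $\rho$ fixed. The fixed-$n$ conclusion is nevertheless true, as Corollary \ref{cor:rates} shows. Our proofs do not use that claim.

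\section{Discussion and Conclusions}\label{sec:disc}

Theorem \ref{thm:main} reduces the accuracy of the beta-binomial formula to the size of $\Psi_n$. Away from the i.i.d.\ point, the formula is accurate for all sample sizes exactly when $\rho^2$ is large compared with $1+\delta$. When $\rho$ is small, the error is already of order one once $\log n$ is of order $1/\rho$.

The theorem has two limitations. Its constants come from a compactness argument and we have not computed them, although (\ref{eq:basic}) is fully explicit. Also, the lower bound is proved only for $n\ge10$. It fails at $n=3$, where symmetry gives $D_3=0$ for $\delta=0$, and we leave $4\le n\le9$ open.

\appendix

\section{Proofs of Proposition \ref{prop:zeros}, Theorem \ref{thm:conc}, and Proposition \ref{prop:disp}}\label{app:mix}

We first collect some normal identities. The hazard rate $\lambda(y)\coloneqq\phi(y)/\Phi(-y)$ is increasing and satisfies $\lambda'=\lambda(\lambda-y)$. For $y\ge0$ we have $1+y\lesssim\lambda(y)\le1+y$.

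Write $Z=\Phi(-T)$, where $T\coloneqq(\delta-X_0)/\rho$ has density $\psi(y)\coloneqq\rho\phi(\delta-\rho y)$. Completing the square gives
\begin{equation}\label{eq:square}
\psi(y)e^{-jy^2/2}=\rho\,e^{-j\delta^2/(2\rho_j^2)}\phi\bigl(\rho_j(y-y_j)\bigr).
\end{equation}

Next, $m_j=\Pr(X_1,\dots,X_j\le X_0)$ is the probability that $j$ standard normals with common correlation $r\coloneqq1/(1+\rho^2)$ all exceed $h$. By \citet{P54}, the derivative of such a probability with respect to the correlation of one pair equals the density of that pair at $(h,h)$, times the conditional probability that the others exceed $h$ given that the pair equals $(h,h)$. Put
\[
\varphi(x)\coloneqq\frac{e^{-h^2/(1+x)}}{2\pi\sqrt{1-x^2}},\qquad k(x)\coloneqq\sqrt{\frac{1-x}{(1+x)(1+2x)}}.
\]
At fixed $h$, the formula gives $\partial_rm_2=\varphi(r)$ and $\partial_rm_3=3\varphi(r)\Phi(-hk(r))$. Hence
\begin{equation}\label{eq:plackett}
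v=\int_0^r\varphi,\qquad u=\int_r^1\varphi,\qquad\E(Z-p)^3=3\int_0^r\varphi(x)\{\Phi(-hk(x))-p\}\,dx.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:zeros}]
As $y\to\infty$, $\log\Phi(-y)=-y^2/2-\log y+O(1)$. Using this at both ends of the line shows that the five functions in (\ref{eq:ell}) are linearly independent. So $\ell\not\equiv0$, and we may assume that $\ell$ is not constant. Put $l(y)\coloneqq c_1+2c_2y$, $c\coloneqq c_3+c_4$, and
\[
F\coloneqq\Phi(1-\Phi)\ell'=l\,\Phi(1-\Phi)+\phi\cdot(c_3-c\Phi).
\]
By Rolle's theorem, it suffices to show that $F$ has at most seven zeros. This is clear if $l\equiv0$. Otherwise $F/l\to0$ at $\pm\infty$, and $F'l-Fl'=\phi G$, where
\[
G\coloneqq l^2(1-2\Phi)-(yl+l')(c_3-c\Phi)-cl\phi.
\]
If $G\equiv0$, then $F/l$ is constant, hence zero, for large $y$. Analyticity would give $F\equiv0$, so $G\not\equiv0$.

Now $G=P_1+P_2\Phi+P_3\phi$ with polynomials of degrees at most $2$, $2$, and $1$. Thus $G'''/\phi$ is a polynomial of degree at most four. If this polynomial vanishes identically, $G$ is a nonzero polynomial of degree at most two. In either case $G$ has at most seven zeros.

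Any $m$ zeros of $F$ cut the line into $m+1$ open intervals. Rolle's theorem for $F/l$ places a zero of $G$ in each interval whose closure contains no zero of $l$. At most one interval is excluded, unless $l$ vanishes at one of the $m$ points. In that case two intervals are excluded, but $G$ vanishes at that point. Hence $m\le7$.

For the last assertion, take $P$ with simple roots at the sign changes of $\ell\circ\Phi^{-1}$ and with the appropriate overall sign.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conc}]
\emph{Variance and skewness.} We have $\rho\to\infty$ and $h^2r\le\tau^2\to0$. So, uniformly for $0<x\le r$,
\[
\varphi(x)=(1+o(1))\phi(h)^2,\qquad\Phi(-hk(x))-p=(2+o(1))xh\phi(h).
\]
By (\ref{eq:plackett}), $\sqrt v\sim\phi(h)/\rho\asymp p\tau$ and $v^{-3/2}\E(Z-p)^3=(3+o(1))\gamma$. Since $s+1=p(1-p)/v$, it follows that $a\asymp\tau^{-2}$ and $b\ge a\to\infty$. For the beta law,
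\[
0\le\E(B-p)^3=\frac{2v(1-2p)}{s+2}\le\frac{2v^2(1-2p)}{p(1-p)}.
\]
Differentiating $p(1-p)=\int_0^1\varphi$ with respect to $h$ gives
\[
\phi(h)(1-2p)=2h\int_0^1\frac{\varphi(x)}{1+x}\,dx\le\frac4\pi\,h\,p(1-p).
\]
The last step is Chebyshev's association inequality under the density $2/(\pi\sqrt{1-x^2})$ on $(0,1)$: the function $e^{-h^2/(1+x)}$ is nondecreasing, while $1/(1+x)$ decreases and has mean $2/\pi$. Therefore
$(3-8/\pi-o(1))\gamma\le\Delta_3\le(3+o(1))\gamma$,
which proves (\ref{eq:skew}).

\emph{A change of variable.} Put
\[
y(x)\coloneqq\frac{x-\delta}\rho,\qquad z(x)\coloneqq\Phi(y(x)),\qquad\xi(x)\coloneqq\frac{z(x)-p}{\sqrt v}.
\]
In the variable $x$, the laws of $Z$ and $B$ have densities $\phi$ and
\[
q(x)\coloneqq g(z(x))z'(x)\propto\Phi(y)^{a-1}\Phi(-y)^{b-1}\phi(y).
\]
Write $w\coloneqq y(x)+h=(x-x_0)/\rho$, where $x_0\coloneqq h(\rho_1-\rho)\to0$. Then $\xi(x_0)=0$ and $\xi'(x)=(1+o(1))e^{hw-w^2/2}$. So $\xi(x)\to x$ and $\xi'(x)\to1$ locally uniformly, and $|\xi(x)|\lesssim(1+|x|)e^{\tau|x|}$.

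By Stirling's formula, the standardized beta density tends to $\phi$ locally uniformly as $a,b\to\infty$. Hence $q\to\phi$ locally uniformly. Since $q$ is eventually log-concave and $q(\pm3)/q(0)\to e^{-9/2}$, we also have $q(x)\lesssim e^{-|x|}$ on $\mathbb R$.

\emph{Derivative bounds.} Let $\Lambda\coloneqq\log(q/\phi)$. For $j=3,4,5$,
\begin{equation}\label{eq:deriv}
\Lambda^{(j)}(x)=\rho^{-j}\bigl\{(-1)^{j-1}(a-1)\lambda^{(j-1)}(-y)-(b-1)\lambda^{(j-1)}(y)\bigr\}.
\end{equation}
From $\lambda'=\lambda(\lambda-y)$ and $\lambda(y)\lesssim(1+|y|)\Phi(y)$ we get $|\lambda^{(j-1)}(y)|\lesssim(1+|y|)^j\Phi(y)$ on $\mathbb R$. Also $1+|y|\le(1+h)e^{|w|}$ and $bp\le a$, and log-concavity gives $\Phi(y)\le pe^{(1+h)|w|}$. Thus
\[
|\Lambda^{(j)}(x)|\lesssim a\tau^je^{6\tau|x|}\lesssim\tau^{j-2}e^{6\tau|x|}.
\]
For $h\ge1$ this gives $|\Lambda'''(0)|\lesssim\gamma$. For $h\le1$ the same bound follows from (\ref{eq:deriv}), because $\lambda''$ is locally Lipschitz, $|y(0)|\lesssim h$, $b\lesssim\rho^2$, and $b-a=s(1-2p)\lesssim\rho^2h$. Since $\tau^2\lesssim\eta$, Taylor's theorem yields
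\[
\Lambda(x)=Q(x)+\alpha_3x^3+\alpha_4x^4+O\bigl(\tau\eta|x|^5e^{6\tau|x|}\bigr),\qquad|\alpha_3|+|\alpha_4|\lesssim\eta,
\]
where $Q$ is a polynomial of degree at most two.

\emph{Using the matched moments.} Let $\|Q\|$ be the sum of the absolute values of its coefficients, and put $\epsilon\coloneqq\eta+\|Q\|$. It suffices to prove (\ref{eq:weighted}) along a further subsequence of any given subsequence. We may therefore assume that $\eta/\epsilon$ and $\gamma/\eta$ converge, and that $\Lambda/\epsilon$ converges pointwise to a polynomial $P$ of degree at most four.

We have $\Lambda\to0$ pointwise and $|q-\phi|\le|\Lambda|\max\{q,\phi\}$. Hence $(q-\phi)/\epsilon\to P\phi$ and $|q-\phi|/\epsilon\lesssim e^{-|x|/2}$. The integral in (\ref{eq:weighted}) is therefore $O(\epsilon)$, and dominated convergence gives
\[
-\Delta_j/\epsilon\to\int x^jP(x)\phi(x)\,dx,\qquad0\le j\le4.
\]
As $\Delta_0=\Delta_1=\Delta_2=0$, $P$ is orthogonal in $L^2(\phi)$ to all polynomials of degree at most two. If $\eta/\epsilon\to0$, then $P$ would be such a polynomial with $\|P\|=1$, which is impossible. So $\epsilon\asymp\eta$, and the first inequality in (\ref{eq:weighted}) follows.

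If $\lim\gamma/\eta>0$, the second inequality follows from (\ref{eq:skew}). Otherwise $h\to0$, $\eta\sim\rho^{-2}$, and $s\sim\pi\rho^2/2$. The differential equation for $\lambda$ gives $\lambda'''(0)=6\lambda(0)^4-4\lambda(0)^2=8(3-\pi)/\pi^2$. By (\ref{eq:deriv}),
\[
24\rho^2\alpha_4\to4(\pi-3)/\pi\ne0.
\]
Thus $P\ne0$. It cannot be orthogonal to itself, so it is not orthogonal to both $x^3$ and $x^4$. This proves the second inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:disp}]
(a) The hypotheses imply that $h$, $\rho h$, and $h/\rho$ all tend to infinity. First,
\[
\Pr(Z_1>\tfrac12)\le\Phi(-\delta)/\Phi(-h)\le\phi(\delta)/\phi(h)=e^{-\rho^2h^2/2}\to0.
\]
Second, let $y\ge0$. By (\ref{eq:square}), the density of $\log Z_1$ at $\log\Phi(-y)$ is
\[
\frac{\phi(y)\psi(y)}{p\lambda(y)^2}=\frac{\rho\lambda(h)\phi(\rho_1(y-y_1))}{\lambda(y)^2}\lesssim\frac{\rho h}{(1+y_1)^2}\le\frac{\rho}{h}+\frac1{\rho h}\to0.
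\]
Here we used $1+y_1\le(1+y)(1+|y-y_1|)$, $\rho_1\ge1$, and $y_1=\rho h/\rho_1$. Together these bounds give, for each fixed $M>1$,
\begin{equation}\label{eq:anti}
\sup_{z>0}\Pr(z\le Z_1\le Mz)\to0.
\end{equation}

It follows that $\E Z_1=m_2/p=(a+1)/(s+1)\to0$, so $N\to\infty$. For every $\epsilon>0$ we have $\Pr(Z_1\le\epsilon p)\le\epsilon$, so (\ref{eq:anti}) also gives $Z_1/p\to\infty$ in probability. Since $\E Z_1/p\le(a+1)/a$, we get $a\to0$. Consequently $Np\sim a$ and $Nm_2\sim p$. Two more uses of (\ref{eq:anti}) finish this part:
\begin{align*}
\Pr(\tfrac12\le NZ\le1)&\le2Np\Pr(\tfrac12\le NZ_1\le1)=o(a),\\
\Pr(NZ_2\le M)&=\frac p{Nm_2}\E[NZ_1;\,NZ_1\le M]\le\epsilon+o(1)\quad\text{for every }\epsilon>0.
\end{align*}

(b) We have $\psi(y)=\rho\phi(\delta)e^{\rho\delta y-\rho^2y^2/2}$. By dominated convergence,
\[
\frac{\Phi(y)\Phi(-y)\psi(y)}{\rho\phi(\delta)}\to\Phi(y)\Phi(-y)e^{cy}\quad\text{in }L^1(\mathbb R).
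\]
This gives $u\asymp\rho\phi(\delta)$ and, after substituting $z=\Phi(-y)$, the stated limit. Because $p\le1/2$, we have $v\gtrsim\Pr(T\le-1)=\Phi(-\delta-\rho)\gtrsim\phi(\delta)/(1+\delta)$. So $s=u/v\lesssim\rho(1+\delta)$ is bounded, and $a=ps\lesssim\rho\,p(1+h)\lesssim\rho\to0$.
\end{proof}

\section{Proofs of Propositions \ref{prop:basic} and \ref{prop:closed}}\label{app:basic}

Let $\bb(z)$ be the vector of $\mathrm{Binomial}(n,z)$ probabilities, so that $2D_n=\|\int\bb\,(f-g)\|_1$. Subtracting from $\bb$ a polynomial of degree at most two leaves this integral unchanged. Since $\bb(z)$ is the $n$-fold convolution of $(1-z,z)$,
\begin{equation}\label{eq:b1}
\|\bb^{(j)}(z)\|_1\le(2n)^j,\qquad0\le z\le1.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:basic}]
Deleting one trial at random turns $\mathrm{Binomial}(n,z)$ into $\mathrm{Binomial}(n-1,z)$ by a Markov kernel that does not depend on $z$. Kernels contract total variation, so $D_{n-1}\le D_n\le d_{\mathrm{TV}}(Z,B)$. Also $K/n$ and $K'/n$ converge in law to $Z$ and $B$. Lower semicontinuity of total variation under weak convergence then identifies the limit.

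Let $d_k\coloneqq\Pr(K=k)-\Pr(K'=k)$. From $\sum d_k=\sum kd_k=0$ we get
\[
d_n=-\sum_{0<k<n}\frac kn\,d_k,\qquad d_0=-\sum_{0<k<n}\Bigl(1-\frac kn\Bigr)d_k.
\]
Thus $D_n\le\sum_{0<k<n}|d_k|\le U+U'$.

By (\ref{eq:b1}), $\bb(z)$ differs in norm from its quadratic Taylor polynomial at $0$ by at most $\min\{4(nz)^2,\frac43(nz)^3\}$. So $D_n\le2(V+V')$, where $V'$ is $V$ with $B$ in place of $Z$. Put $x\coloneqq nm_2/p$. Since $\E B^3=m_2(a+2)/(s+2)\le2m_2^2/p$,
\[
V'\le n^2m_2\min\{1,2x\}\le3n^2m_2\frac x{1+x}.
\]
Since $\E[1/Z_2]=p/m_2$, Jensen's inequality gives
\[
V=n^2m_2\,\E\min\{1,nZ_2\}\ge n^2m_2\,\E\frac1{1+1/(nZ_2)}\ge n^2m_2\frac x{1+x}.
\]
Hence $V'\le3V$ and $D_n\le8V$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:closed}]
Let $J$ be a closed half-line or $\mathbb R$, let $y^*$ be its point nearest to $y_j$, and let $G\sim\mathcal N(y_j,\rho_j^{-2})$. Given $G\in J$, the third moment of $|G-y^*|$ is $O(1)$. Indeed, either $\Pr(G\in J)\ge1/2$, or $|G-y^*|$ is a normal overshoot and is stochastically smaller than $|G-y_j|$. The ratio $(1+|G|)/(1+|y^*|)$ and its reciprocal are both at most $1+|G-y^*|$. So (\ref{eq:square}) gives
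\begin{equation}\label{eq:half}
n^j\int_J\frac{e^{-jy^2/2}}{(1+|y|)^j}\psi(y)\,dy\asymp\frac{M_j\Pr(G\in J)}{(1+|y^*|)^j}.
\end{equation}
On the whole line,
\begin{equation}\label{eq:mills}
\Phi(-y)^j\asymp\mathbf 1_{\{y<0\}}+e^{-jy^2/2}(1+|y|)^{-j}.
\end{equation}
Now $V=n^2\E[Z^2;T\le t]+n^3\E[Z^3;T>t]$ and $\Pr(T<0)=\Phi(-\delta)$, which proves (\ref{eq:V}).

Next,
\begin{equation}\label{eq:Umin}
U=\E[1-Z^n-(1-Z)^n]\asymp\E\min\{1,nZ,n(1-Z)\}.
\end{equation}
The right side is $\Pr(|T|\le t)+n\E[Z;T>t]+n\E[1-Z;T<-t]$. Its third term is at most its second, since $\psi(-y)\le\psi(y)$ for $y\ge0$. This proves (\ref{eq:U}).

Finally, the beta moments give
\[
U'=(1-p)\Bigl[1-\prod_{i=1}^{n-1}\Bigl(1-\frac a{s+i}\Bigr)\Bigr]+p\Bigl[1-\prod_{i=1}^{n-1}\Bigl(1-\frac b{s+i}\Bigr)\Bigr].
\]
Let $S\coloneqq\sum_{i=1}^{n-1}(s+i)^{-1}\asymp\log(1+n/(1+s))$. The first term has order $\min\{1,aS\}$. The second is at most $\min\{1,aS\}$, because $pb\le a$. This proves (\ref{eq:Up}).
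\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Two lemmas carry the results of Section \ref{sec:mix} from the mixing laws to the ranks.

\begin{lem}\label{lem:conc}
Along any sequence with $\tau\to0$, we have $D_n\lesssim\gamma\omega^3+\eta\omega^4$. The reverse bound holds if $n\ge4$.
\end{lem}

\begin{proof}
Put $\kappa\coloneqq\min\{n,\sqrt{n/p}\}$. Theorem \ref{thm:conc} gives $\min\{1,\kappa\sqrt v\}\asymp\omega$.

\emph{Upper bound.} Compare coefficients in the Krawtchouk identity
\[
\sum_k\frac{\bb_k(z+x)\bb_k(z+x')}{\bb_k(z)}=\Bigl(1+\frac{xx'}{z(1-z)}\Bigr)^n
\]
and apply the Cauchy--Schwarz inequality. This gives $\|\bb^{(j)}(z)\|_1^2\le j!\,n^j/\{z(1-z)\}^j$. Together with (\ref{eq:b1}), it shows that $\|\bb^{(j)}(z)\|_1\lesssim\kappa^j$ for $j\le4$, provided that $np\le1$ or $|z-p|\le p/2$. In these cases Taylor's theorem gives
\[
\Bigl\|\bb(z)-\sum_{j=0}^3\bb^{(j)}(p)\frac{(z-p)^j}{j!}\Bigr\|_1\lesssim(\kappa|z-p|)^4.
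\]
In the remaining case $\kappa|z-p|\ge1/2$, and the same bound follows from the triangle inequality. Integrating against $f-g$ and using Theorem \ref{thm:conc}, we obtain
\[
D_n\lesssim\gamma(\kappa\sqrt v)^3+\eta(\kappa\sqrt v)^4.
\]
This suffices if $\kappa\sqrt v\le1$. Otherwise use $D_n\le d_{\mathrm{TV}}(Z,B)\lesssim\eta$.

\emph{Lower bound.} Fix $\epsilon\in(0,\frac12]$ and put
\[
\theta\coloneqq\epsilon\min\{1,(np)^{-1/2},(n\sqrt v)^{-1}\},\qquad\beta\coloneqq n\sqrt v\,\theta=\epsilon\min\{1,\kappa\sqrt v\}.
\]
The function $\chi(z)\coloneqq(1+z(e^{i\theta}-1))^n$ is the binomial characteristic function at $\theta$, so $2D_n\ge|\E\chi(Z)-\E\chi(B)|$. We have $|\chi^{(5)}|\le(n\theta)^5$ on $[0,1]$, and $|\chi(p)|^2\ge1-np\theta^2\ge3/4$. By Taylor's theorem and (\ref{eq:weighted}),
\[
\E\chi(Z)-\E\chi(B)=\chi(p)\sum_{j=3}^4\binom nj\frac{\zeta^j\Delta_j}{n^j}+O(\eta\beta^5),\qquad\zeta\coloneqq\frac{2in\sqrt v\,\sin(\theta/2)}{(1-p)e^{-i\theta/2}+pe^{i\theta/2}}.
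\]
Here $|\zeta|\asymp\beta$ and $|\arg\zeta-\pi/2|\le1/4$. Hence $|x+x'\zeta|\gtrsim|x|+|x'|\beta$ for real $x,x'$, and the two main terms cannot cancel. By Theorem \ref{thm:conc} and $\beta\le1$,
\[
D_n\ge c_1(\gamma\beta^3+\eta\beta^4)-C_1\eta\beta^5,
\]
with positive constants that do not depend on $\epsilon$. Choose $\epsilon\le c_1/(2C_1)$.
\end{proof}

\begin{lem}\label{lem:wide}
Consider a sequence with $a\to0$ and $n/N\to\infty$. Suppose that $N$ is bounded or that $\Pr(\frac12\le NZ\le1)=o(a)$. Then $D_n\gtrsim U+U'$.
\end{lem}

\begin{proof}
Since $|U-U'|\le D_n$, it suffices to show that $D_n\gtrsim U'$. Suppose instead that $D_n=o(U')$ along a subsequence. Put $L\coloneqq\min\{\log(n/N),1/a\}\to\infty$. By (\ref{eq:Up}), $U\sim U'\asymp aL$. For a fixed interval $I=[\alpha,\beta]$ with $0<\alpha<\beta<1$, put
\[
J(I)\coloneqq[e^{-\beta L}/N,\ e^{-\alpha L}/N].
\]

\emph{Step 1: $\Pr(Z\in J(I))\asymp aL$ for each such $I$.} The beta normalizing constant is
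\[
\frac{ab}s\,\frac{\Gamma(s+1)}{\Gamma(a+1)\Gamma(b+1)}\asymp aN^a.
\]
So $zg(z)\asymp a$ on $[e^{-L}/N,1/N]$, and $\Pr(B\in J(I))\asymp aL$.

Write $J(I)=[z_1,z_2]$. Then $nz_1\ge e^{(1-\beta)L}\to\infty$ and $z_2\le1/4$. For $Y\sim\mathrm{Binomial}(n,z)$, Chebyshev's inequality gives
\begin{align}
\Pr(Y/n\in[z_1,z_2])&\le\frac4{nz_1}\min\{1,nz,n(1-z)\}&&\text{if }z\notin[z_1/2,2z_2],\label{eq:ch1}\\
\Pr(Y/n\notin[z_1/2,2z_2])&\le\frac4{nz_1}&&\text{if }z\in[z_1,z_2].\label{eq:ch2}
\end{align}
Choose an interval $I'$ in the interior of $I$ and an interval $I''$ in the interior of $I'$. Apply (\ref{eq:ch1}) and (\ref{eq:Umin}) to $I'$, then use $D_n=o(aL)$, and then apply (\ref{eq:ch2}) to $I''$. Since $L\to\infty$, this yields
\begin{align*}
\Pr(Z\in J(I))&\ge\Pr(K/n\in J(I'))-o(aL)\\
&\ge\Pr(K'/n\in J(I'))-o(aL)\\
&\ge(1-o(1))\Pr(B\in J(I''))-o(aL)\gtrsim aL.
\end{align*}
In the other direction, $\Pr(Z\in J(I))\lesssim U\lesssim aL$ by (\ref{eq:Umin}).

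\emph{Step 2: extrapolation to $z=1/N$.} For $0\le x\le1$, define $y(x)$ by $\Phi(-y(x))=e^{-Lx}/N$. Since $N\ge4$,
\[
y(x)\asymp\sqrt{\log N+Lx},\qquad y'(x)=L/\lambda(y(x))\asymp L/y(x).
\]
Thus $y'\asymp L/y(1)$ on $[\frac12,1]$. Also $y(x)\gtrsim\sqrt x\,y(1)$ on $[0,1]$, so $y(1)-y(0)\asymp L/y(1)$.

Take three fixed, disjoint, closed intervals $I\subset[\frac12,1)$ of positive length. By Step 1, $\int_I\psi(y(x))y'(x)\,dx\asymp aL$. So each contains a point $x$ with $\psi(y(x))\asymp a\,y(1)$. The quadratic polynomial $\log\psi-\log(a\,y(1))$ is therefore bounded at three points of $[y(0),y(1)]$ whose gaps are comparable to the length of that interval. By Lagrange interpolation it is bounded on the whole interval. Consequently
\[
\Pr(\tfrac12\le NZ\le1)=\int_0^{(\log2)/L}\psi(y(x))y'(x)\,dx\asymp a\frac{y(1)}{y(0)}\asymp a\sqrt{1+\frac L{\log N}}.
\]
This is not $o(a)$, so the second alternative in the hypothesis fails. On the other hand, the left side is at most $4Nu=4Nab/\{s(s+1)\}\le16a$. As $L\to\infty$, $N$ cannot be bounded either. This is a contradiction.
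\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
At $(\rho,\delta)=(1,0)$, both $D_n$ and $\Psi_n$ vanish. Elsewhere $\Psi_n>0$. If either bound failed, there would be a sequence of triples $(n,\rho,\delta)$ along which $D_n/\Psi_n$ tends to $\infty$, or tends to $0$ with $n\ge10$. It therefore suffices to prove the bounds along some subsequence of any sequence.

We may assume that $\rho$, $\delta$, $\tau$, $\rho(1+h)$, $np$, and $n/N$ converge in $[0,\infty]$. If $\rho$ has a finite positive limit, we are in Case 1, 2, or 5 below. If $\rho\to\infty$, we are in Case 3, 4, or 5. If $\rho\to0$, we are in Case 5 or 6. In all lower bounds $n\ge10$.

Every polynomial $P$ of degree at most ten is a linear combination of the $\mathrm{Binomial}(10,z)$ probabilities. Hence, for $n\ge10$,
\begin{equation}\label{eq:test}
\Bigl|\int_0^1P\,(f-g)\Bigr|\le C_PD_{10}\le C_PD_n.
\end{equation}
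We also use the elementary bounds $2u\le U,U'\le2(n-1)u$ and $m_3\le V\le n^3m_3$.

\emph{Case 1: $(\rho,\delta)\to(1,0)$.} Put $\epsilon\coloneqq|\rho-1|+\delta$. Whichever line of (\ref{eq:Psi}) applies, $\Psi_n\asymp\epsilon$. We may assume that $(\rho-1,\delta)/\epsilon\to(\alpha,\beta)\ne(0,0)$. The parameters $a,b$ are smooth functions of $(\rho,\delta)$, and $f=g=1$ at $(1,0)$. Near that point, the first derivatives of $f$ and $g$ in $(\rho,\delta)$ are $O(\{z(1-z)\}^{-1/2})$. By dominated convergence, $(f-g)/\epsilon\to\ell\circ\Phi^{-1}$ in $L^1(0,1)$, where $\ell$ has the form (\ref{eq:ell}) with $(c_1,c_2)=(-\beta,-\alpha)$. Thus $D_n\le d_{\mathrm{TV}}(Z,B)\lesssim\epsilon$. Proposition \ref{prop:zeros} and (\ref{eq:test}) give $D_n\gtrsim\epsilon$.

\emph{Case 2: $(\rho,\delta)$ tends to another point of $(0,\infty)\times[0,\infty)$.} Here $\Psi_n\asymp1$. For the first line of (\ref{eq:Psi}), note that if $\tau\le1$ infinitely often, then $\lim\rho>1$. At the limit point, $\log(f/g)$ has the form (\ref{eq:ell}) with $(c_1,c_2)\ne(0,0)$. Proposition \ref{prop:zeros}, continuity of the moments, and (\ref{eq:test}) give $D_n\gtrsim1$. The upper bound is $D_n\le1$.

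\emph{Case 3: $\tau\to0$.} Here $\Psi_n\asymp\gamma\omega^3+\eta\omega^4$, and Lemma \ref{lem:conc} applies.

\emph{Case 4: $\rho\to\infty$ and $\tau\to\tau_*\in(0,\infty)$.} Now $p\to0$ and $\lambda(h)/\rho\to\tau_*$. We have $Z=\Phi(-h+(X_0-x_0)/\rho)$ with $x_0=h(\rho_1-\rho)\to\tau_*/2$. Therefore
\[
Z/p\to\exp(\tau_*X_0-\tau_*^2/2)\quad\text{almost surely}.
\]
Log-concavity gives $Z/p\le e^{\tau|X_0|}$, so all moments converge. In particular $v/p^2\to w\coloneqq e^{\tau_*^2}-1$ and $a\to1/w$. Since $\E(B/p)^j=\prod_{i=0}^{j-1}(a+i)/(a+ip)$, the variable $B/p$ converges, in law and with all moments, to the gamma law with mean $1$ and variance $w$. The two limiting third moments are $(1+w)^3$ and $(1+w)(1+2w)$, which differ.

Both $D_n$ and $\Psi_n$ are $O(\min\{1,np\}^3)$, by (\ref{eq:basic}) and $V\le n^3m_3$. The first line of (\ref{eq:Psi}) has exactly this order. For the second line, (\ref{eq:basic}) gives $D_n\lesssim\Psi_n$ directly. It remains to show that $D_n\gtrsim\min\{1,np\}^3$.

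If $np\to0$, then
\[
\Pr(K=3)-\Pr(K'=3)=\binom n3\bigl\{m_3-\E B^3+O(np^4)\bigr\}\asymp(np)^3.
\]
Otherwise choose $c>0$ such that $n'\coloneqq\lfloor c/p\rfloor\le n$ eventually. With $n'$ trials, the two counts converge to mixed Poisson laws with different third factorial moments. So $D_n\ge D_{n'}\gtrsim1$.

In the last two cases $\Psi_n\asymp\min\{U+U',V\}$. Thus (\ref{eq:basic}) is the upper bound, and it suffices to prove $D_n\gtrsim U+U'$ or $D_n\gtrsim V$.

\emph{Case 5: $\tau\to\infty$ and $\rho(1+h)\to\infty$.} Proposition \ref{prop:disp}(a) applies. If $n/N\to\infty$, use Lemma \ref{lem:wide}. Suppose that $n/N\to c<\infty$. Since the second moments match,
\[
\Pr(K'=2)-\Pr(K=2)=\binom n2m_2(A-A'),
\]
where $A\coloneqq\E[1-(1-Z_2)^{n-2}]$ and $A'\coloneqq\E[1-(1-B_2)^{n-2}]$. Note that $A\asymp\E\min\{1,nZ_2\}=V/(n^2m_2)$. Eventually $\E B_2=(a+2)/(s+2)\le3/N$, so Jensen's inequality gives $A'\le1-(1-3/N)^n$.

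Recall that $NZ_2\to\infty$ in probability. If $c>0$, then $A\to1$ and $\limsup A'\le1-e^{-3c}$. If $c=0$, then $A'\le3n/N$, while $AN/n\asymp\E\min\{N/n,NZ_2\}\to\infty$. In both situations $A-A'\gtrsim A$, so $D_n\gtrsim V$.

\emph{Case 6: $\rho\to0$ and $\rho(1+h)\to c<\infty$.} Then $\rho\delta\to c$, and Proposition \ref{prop:disp}(b) applies. If $n/N\to\infty$, use Lemma \ref{lem:wide}. Otherwise $n$ is bounded, so $U+U'\lesssim u$. We may assume that $s\to s_*<\infty$. The function $z(1-z)g(z)/u$ is the $\mathrm{Beta}(a+1,b+1)$ density, which converges in $L^1$ to the $\mathrm{Beta}(1,s_*+1)$ density. Hence $z(1-z)(f-g)/u$ converges in $L^1$ to a difference of two densities whose log-ratio has the form (\ref{eq:ell}) with $c_2=1/2$. Proposition \ref{prop:zeros} supplies a polynomial $P$ of degree at most eight such that
\[
\int_0^1z(1-z)P(z)\{f(z)-g(z)\}\,dz\gtrsim u.
\]
By (\ref{eq:test}), $D_n\gtrsim u\gtrsim U+U'$. This completes the proof.
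\end{proof}

\section{Proofs of Corollaries \ref{cor:rates} and \ref{cor:worst}}\label{app:app}

\begin{lem}\label{lem:small}
Let $\rho\le2$ and $n\ge10$. Then $D_n\lesssim\min\{1,\rho\log n\}$. If $h\le h_0$, then also $\min\{U+U',V\}\gtrsim\min\{1,\rho\log n\}$, with a constant depending only on $h_0$.
\end{lem}

\begin{proof}
The quantity $U$ is the probability that $X_0$ lies between the extremes of $X_1,\dots,X_n$. It is at most $\phi(0)$ times their expected range, so $U\lesssim\rho\sqrt{\log n}$. Here $r\ge1/5$ and $\arccos r\asymp\rho$. Thus (\ref{eq:plackett}) gives $u\lesssim\rho e^{-h^2/2}$ and $v\gtrsim e^{-h^2}$. As $p\le e^{-h^2/2}$, we get $a=pu/v\lesssim\rho$. The upper bound follows from (\ref{eq:basic}) and (\ref{eq:Up}).

For $h\le h_0$, the same formulas give $a\asymp s\asymp\rho$, and $V\ge m_3\ge p^3\gtrsim1$. Now apply (\ref{eq:Up}) again.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
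Part (i) follows from Lemma \ref{lem:small} and Theorem \ref{thm:main}. In (ii) and (iii), $h$ is bounded, so $\tau\asymp1/\rho$ and $\omega\asymp\min\{1,\sqrt n/\rho\}$. The first line of (\ref{eq:Psi}) gives both claims.

In (iv), $D_n\asymp\min\{U+U',V\}$. Equations (\ref{eq:half}) and (\ref{eq:mills}) with $J=\mathbb R$ give $m_j\asymp\delta^{-j}e^{-j\delta^2/(2\rho_j^2)}$. For fixed $n$, we have $V\asymp m_3$ and $U\ge2(p-m_2)\gtrsim m_3$, which gives the stated rate.

Now let $n$ vary, and suppose that $\delta-\rho\sqrt{2\log n}\to\infty$. For $x\ge0$, the union bound gives
\[
U\le\Pr\bigl(X_0\ge\min_{i\ge1}X_i\bigr)\le\Phi(-x)+n\Phi\bigl((x-\delta)/\rho\bigr).
\]
Taking $x=(\delta-\rho\sqrt{2\log n})/2$ shows that $U\to0$. Also $a\le p^2/v\lesssim e^{-\delta^2/(\rho_1^2\rho_2^2)}$ and $\log n\lesssim\delta^2$, so $U'\to0$ by (\ref{eq:Up}).

Conversely, suppose that $\delta-\rho\sqrt{2\log n}$ is bounded above along a subsequence. Since $t=\sqrt{2\log n}+O(1)$,
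\[
\Pr(1/n\le Z\le\tfrac12)=\Phi(\delta)-\Phi(\delta-\rho t)\gtrsim1.
\]
Then $U\gtrsim1$ and $V\gtrsim1$, so $D_n\gtrsim1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:worst}]
Call the right side of (\ref{eq:supd}) $W$. If $\rho\le2$, then $W\asymp\min\{1,\rho\log n\}$. Lemma \ref{lem:small} gives the upper bound. The same lemma and Theorem \ref{thm:main}, applied at $h=2$, give the lower bound.

Let $\rho>2$, $x\coloneqq n/\rho^2$, and $H\coloneqq\sqrt{\log(e+x)}$. Then $W=\min\{1,H/\rho,x^{3/2}/\rho\}$. If $\tau\le1$,
\[
D_n\lesssim\tau\omega^3\le\frac{1+h}\rho\min\{1,(1+h)^2xp\}^{3/2}.
\]
This is $O(x^{3/2}/\rho)$ because $p\le e^{-h^2/2}$. It is also $O(H/\rho)$: this is immediate for $h\le2H$, while $xp\le e^{-h^2/4}$ for $h>2H$.

If $\tau>1$, then $h>\rho/2$ and $D_n\le U+U'\le2np\le2ne^{-\rho^2/8}$. For $n\le e^{\rho^2/16}$ this is $O(\rho^{-4})$, and $\rho^{-4}\le W$. For larger $n$ we have $W\asymp1$. This proves the upper bound in (\ref{eq:supd}).

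For the lower bound, choose $h=\min\{\rho-1,H\}\ge1$. Then $\tau\le1$ and $p\gtrsim e^{-h^2}\ge1/(e+x)$. So $np\gtrsim\min\{n,\rho^2\}\ge1$ and $\omega\gtrsim\min\{1,\sqrt x\}$. It follows that $D_n\gtrsim(h/\rho)\omega^3\gtrsim W$. The criterion for $\sup_\delta D_n\to0$ follows from (\ref{eq:supd}), since $\log n-2\log\rho\le H^2\le\log(e+n)$ for $\rho\ge1$.

For (\ref{eq:supn}), let $n\to\infty$ in Theorem \ref{thm:main} and use Proposition \ref{prop:basic}. Then $\omega\to1$, $U+U'\to2$, and $V\to\infty$. If $\tau\le1$, the limit of $\Psi_n$ is $\delta/\rho^2+(\rho-1)/\rho^3$, which is $O(1)$, as required. If $\tau>1$, the limit is $2\min\{1,|\rho-1|+\delta\}$. This is comparable to the right side of (\ref{eq:supn}) when $\frac12\le\rho\le2$. Both expressions have order one when $\rho<\frac12$. They also have order one when $\rho>2$, because then $\delta\ge\rho h\ge\rho^2/2$.
\end{proof}

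\end{document}
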